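# How Well Can Humans Plan Against a GenAI That Remembers on Every Time Scale?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A human creator who competes with a generative AI (GenAI) also trains it. Esmaeili et al. modeled this as a dynamic optimization problem over $k$ topics and $T$ rounds. They gave algorithms for two extremes, in which the GenAI either forgets every topic quickly or forgets nothing, and asked for tight approximation bounds. We study the full problem, where each topic has its own discount factor anywhere in $[0,1]$. For Lipschitz instances, we give a polynomial time algorithm that matches every strategy up to a loss of $\epsilon$ per piece of content. The loss cannot be made multiplicative, since the problem is APX-hard even with one common discount factor. Assuming only monotonicity, we give an $O(\log T\log k)$-approximation that plans in time polynomial in $k$ and $\log T$. This is nearly optimal: no such algorithm achieves a factor of $(\log T)^{1-\epsilon}$ unless $\mathrm P=\mathrm{NP}$, even when $k\le\log T$.

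## 1 Introduction

Content published online earns attention for its author today and becomes training data for her competitor tomorrow. How long it helps that competitor depends on the topic. A match report is stale within days, a product review within a year, and a mathematical explanation perhaps never. A creator who works on several topics faces all of these time scales at once.

Esmaeili, Lim, Bhawalkar, Feng, Wang and Xu [1] capture this with one discount factor $\gamma_i$ per topic. They give an almost $\frac12$-approximation for Lipschitz instances whose discount factors are bounded away from $1$ and whose first-round profit is bounded away from $0$. They also solve the problem exactly when every $\gamma_i=1$ and the horizon is long. The first algorithm takes time exponential in $1/(1-\max_i\gamma_i)$, and the second relies on the GenAI never getting worse. To our knowledge, no polynomial time guarantee was known between these extremes, or for a mixture of them.

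The difficulty is that the GenAI always competes with its best topic. Feeding a slowly forgotten topic lowers the human's profit on all topics for a long time. It also cancels the benefit of the short pauses that make the GenAI forget the other topics. Decisions on different time scales therefore cannot be made separately.

### 1.1 Our Contributions

We address the first open question of [1], which asks for tight approximation ratios and hardness bounds, with no restriction on the discount factors.

**(1)** In Section 3 we keep only the Lipschitz assumptions of [1]. We give an algorithm that runs in time $C(\epsilon)(kT)^3$ and earns at least as much as any strategy, minus $\epsilon$ for each piece of content that strategy creates. We also prove that a multiplicative approximation scheme would imply $\mathrm P=\mathrm{NP}$.

**(2)** In Section 4 we drop the Lipschitz assumptions as well. A cyclic strategy always earns an $\Omega(1/(\log T\log k))$ fraction of the optimum, and it can be found in time polynomial in $k$ and $\log T$. For algorithms with this running time, the exponent of $\log T$ is optimal unless $\mathrm P=\mathrm{NP}$.

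The main body explains the ideas, and the appendices contain complete proofs.

### 1.2 Additional Related Work

Other models of creators facing GenAI study equilibria [2], the welfare effects of retraining [3], and data sharing [4]. The closest work to ours is [1]. Our cyclic strategies build on its ideas of pausing and of ordering pulls by the GenAI quality they induce.

In blocking, recharging and rebounding bandits [5, 6, 7], an arm's payoff depends on its own history. Here it depends on a maximum over all arms. Kleinberg and Immorlica [6] obtain an approximation scheme by discarding arms of intermediate frequency, which separates two time scales. Kleinberg and Mishra [8] use a related split for pinwheel scheduling. We need such a separation at unboundedly many scales, and obtain it by combining shifting [9] with hierarchical dynamic programming in the style of Arora [10].

## 2 The Model of Human-vs-GenAI Content Competition

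**Basic Setup.** We use the model of [1], with qualities scaled to $[0,1]$. There are $k\ge2$ topics, called *arms*, and $T\ge2$ rounds. Arm $i$ has human quality $\mu_i$, cost $c_i\in[0,1]$ and discount factor $\gamma_i\in[0,1]$. A strategy is a sequence $\mathbf b\in([k]\cup\{\emptyset\})^T$, where $\emptyset$ is a pause. Its number of pulls is $|\mathbf b|$.

**The Capability of the GenAI.** The *stock* of arm $i$ and the GenAI's *level* in round $t$ are
$$x_i(t)=\sum_{t'<t:\ b_{t'}=i}\gamma_i^{\,t-t'},\qquad M_t=\max_i f_i(x_i(t)).$$
The *learning curve* $f_i:[0,\infty)\to[0,\mu_i]$ is nondecreasing. In the notation of [1], $x_i(t)=N_i(t-1)$ and $f_i=\mu_i-g_i$.

**Utilities.** A user prefers quality $a$ to quality $a'$ with probability $\sigma(a,a')=1-\sigma(a',a)$, which is nondecreasing in $a$. The *margin* of arm $i$ at level $z$ is $r_i(z)=\sigma(\mu_i,z)-c_i\le1$. The human maximizes
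$$u(\mathbf b)=\sum_{t:\ b_t\ne\emptyset}r_{b_t}(M_t),$$
and $\mathrm{OPT}$ denotes the maximum. Discount factors are rational, and $f_i$ and $\sigma$ can be evaluated in polynomial time.

**Observation 2.1.** *Cancelling pulls, or lengthening the gaps between pulls, does not lower the margin of any remaining pull. In particular, some optimal strategy has only positive margins.*

Indeed, neither operation raises a stock seen by a remaining pull.

## 3 Lipschitz Domains: $\gamma_i\in[0,1]$

Call an instance *$L$-Lipschitz* if all $f_i$ and all $r_i$ are $L$-Lipschitz.

### 3.1 The Hardness of Multiplicative Approximation

**Theorem 3.1.** *For some constant $\delta>0$, it is NP-hard to approximate $\mathrm{OPT}$ within a factor $1-\delta$. This holds for $1$-Lipschitz instances with $T=O(k)$ and a common discount factor $\gamma<1$.*

We reduce from independent set in cubic graphs. A very valuable arm forces the human to work in two short phases separated by a long pause. Each vertex is an arm. An extra pull of it in the first phase earns one unit, but leaves a larger stock behind. The human loses one unit in the second phase for every edge whose endpoints both received the extra pull.

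### 3.2 An Additive Approximation Scheme

**Theorem 3.2.** *For all $L\ge1$ and $\epsilon\in(0,1)$, Algorithm 1 uses $C(\epsilon,L)\,(kT)^3$ arithmetic operations and function evaluations on any $L$-Lipschitz instance. It returns a strategy $\mathbf b$ with*
$$u(\mathbf b)\ \ge\ u(\mathbf b')-\epsilon|\mathbf b'|\qquad\text{for every strategy }\mathbf b'.$$

In particular, $u(\mathbf b)\ge\mathrm{OPT}-\epsilon T$. The guarantee is multiplicative whenever an optimal strategy has constant average margin, however rarely it pulls. It is also multiplicative in the time-sensitive setting of [1], where $\mathrm{OPT}=\Omega(T)$.

We divide time into a hierarchy of blocks and attach each arm to one layer. The arm barely decays within a block of that layer, called a *cell*. It decays almost completely within a block of the next layer, called a *frame*.

Little information has to pass between blocks. Within a cell, an arm only needs to know how many rounds are free at each level, and how low the level falls afterwards. Beyond its frame, it only imposes *embargoes*, which forbid each level until some date. Both kinds of information can be restricted to polylogarithmically many values.

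> **Algorithm 1: Nested-Pauses** (details in Appendix A.2)
> 1. For each offset and shift, build the hierarchy and attach each arm to a layer.
> 2. Choose levels and pull counts by dynamic programming from short blocks to long ones.
> 3. Assign rounds to the best counts found. In each frame, cancel the first few pulls of each arm to absorb its leftover stock.

## 4 General Domains: Monotonicity Only

We now assume nothing beyond Section 2. The horizon is given in binary, and the curves are evaluated on floating-point numbers.

### 4.1 The Hardness of Beating a Logarithm

**Theorem 4.1.** *For every $\epsilon>0$, it is NP-hard to approximate $\mathrm{OPT}$ within a factor $(\log T)^{1-\epsilon}$. This holds even if $k\le\log_2T$, all $\gamma_i=\frac12$, and $\sigma$ is one fixed $1$-Lipschitz function.*

Here each vertex of a graph receives its own time scale. Its arm is profitable only if the level drops at that scale. The learning curves allow the pauses of two vertices to be nested only when the vertices are not adjacent.

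### 4.2 An (Almost) Tight Logarithmic Approximation

**Theorem 4.2.** *Algorithm 2 runs in time polynomial in $k$, $\log T$ and the input length. It returns a description of a strategy $\mathbf b$ and a number $V$ with*
$$u(\mathbf b)\ \ge\ V\ \ge\ \mathrm{OPT}/O(\log T\log k).$$

Without smoothness, a profitable window of the optimal strategy need not be repeatable, because a tiny leftover stock can destroy its profit. We therefore classify pulls by how long ago their arm was last pulled with a similar stock. That earlier pull shows that the optimal strategy already tolerated the leftover which repetition would create.

It remains to optimize one repeatable window. Pulls with a large stock can be thinned and sorted into a single *sweep* of rising level. Pulls with a small stock cannot be thinned, and we pack them into several short *climbs*.

> **Algorithm 2: Climb-then-Pause** (details in Appendix B.2)
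> 1. For each period $F$ and base level $\zeta$, compute the best sweep.
> 2. For each $F$, $\zeta$ and climb length $D$, greedily choose a collection of climbs.
> 3. Repeat each candidate with pauses of $6F$ rounds, and return the one with the best guaranteed utility.

## 5 Discussion, Conclusion, and Future Work

A long or uneven GenAI memory does not prevent near-optimal planning when the instance is smooth and the human can ignore tiny margins. If tiny margins matter, the problem has no approximation scheme. If smoothness also fails, the best factor achievable in time polynomial in $\log T$ is essentially logarithmic.

Two gaps remain. We do not know whether the factor $\log k$ in Theorem 4.2 is needed. Also, Theorem 4.1 uses an exponentially long horizon and curves that react to extremely small stocks. It does not rule out a constant factor in time polynomial in $T$, for which Theorem 3.1 is our only lower bound. Finally, the constant $C(\epsilon,L)$ is very large, and a practical version of Algorithm 1 would be valuable.

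## Appendix A: Proofs for Section 3

### A.1 Proof of Theorem 3.1

It is NP-hard to approximate the independence number $\alpha$ of a cubic graph within some constant factor [11]. Take a cubic graph with $n$ vertices and edges numbered $1,\dots,m$, where $m=3n/2$. Note that $\alpha\ge n/4$. Put
$$N=12n,\quad T=200N,\quad D=T-N,\quad\gamma=1-2/T,\quad Q=3m+3,\quad Z=200n.$$
Then
$$\gamma^s\ge0.99\ \ (s\le N),\qquad 0.13\le\gamma^s\le0.14\ \ (D\le s\le T).\tag{1}$$

**The arms.** We first use levels in $[0,Q]$ and rescale at the end. Margins are specified at integer levels, and all unspecified values are interpolated linearly.

- *Vertex arm $v$*, with incident edges $e_1<e_2<e_3$. Its margin is $1+|\{j:z\le3e_j\}|$ for $z<Q$, and $0$ at $Q$. Its curve equals
  - $0$ on $[0,0.6]$;
  - $3e_j+1$ on $[j-0.1,\,j+0.43]$ and $3e_j+2$ on $[j+0.47,\,j+0.6]$, for $j=1,2,3$;
  - $3e_3+2$ on $[3.6,4.6]$, and $Q$ on $[4.9,\infty)$.
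- *Edge arm $e$.* Its curve is $0$ on $[0,0.6]$ and $3e+2$ on $[0.9,\infty)$. Its margin is $1$ for $z\le3e+1$ and $0$ otherwise.
- *Clock arm.* Its curve is $0$ on $[0,\gamma^D]$ and $Q$ on $[\gamma^{D-1},\infty)$. Its margin is $Z$ for $z<Q$ and $0$ at $Q$.

We claim that $\mathrm{OPT}=2Z+19n+\alpha$.

**Upper bound.** Take an optimal strategy with positive margins. A clock pull holds the level at $Q$ for the next $D-1$ rounds, so those rounds contain no pulls. Hence there are at most two clock pulls. By (1), a vertex arm is pulled at most $38$ times and an edge arm at most $7$ times. These arms earn at most $152n+7m<Z$ in total. Two clock pulls alone can earn $2Z$, so there are exactly two, at rounds $t_1<t_2$.

All other pulls lie in the *phases* $[1,t_1)$ and $[t_1+D,t_2)$. Distances within a phase, including its closing clock pull, are at most $N$. Distances between the phases are at least $D$. A fifth pull of a vertex arm in one phase would make the closing clock pull worthless. An edge arm can earn only once per phase.

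Let $U$ be the set of vertices pulled four times in the first phase. During the second phase, the first contributes between $0.52$ and $0.56$ to the stocks of these vertices. It contributes at most $0.42$ to those of other vertex and edge arms.

Consequently, after the $j$th pull of $v$ in a phase, with $j\le3$, its curve has value $3e_j+1$. The exception is $v\in U$ in the second phase, where the value is $3e_j+2$. Within each phase the level is an integer and never falls.

For $j\le3$, the $j$th pull of $v$ earns at most $4-j$, unless it sees a level at most $3e_j$. In that case it earns $5-j$, and we say that it *claims* $e_j$. A fourth pull earns $1$.

A claim lifts the level above $3e$, so each edge $e$ is claimed at most once per phase. Suppose both ends of $e$ lie in $U$. In the second phase, a claim of $e$ and a pull of the edge arm $e$ each lift the level to $3e+2$, so at most one of them occurs. If $U$ spans $e(U)$ edges, the utility is therefore at most
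$$2Z+(6n+|U|+2m)+(7n+2m-e(U))\le2Z+19n+\alpha.$$

**Lower bound.** Let $U$ be a maximum independent set. In each phase, process $e=1,\dots,m$ in order. Pull an endpoint of $e$ outside $U$, then the edge arm, then the other endpoint. Afterwards make a fourth pull of every vertex in $U$ in the first phase, and of every vertex in the second. Close each phase with the clock, and start the second phase at $t_1+D$. This takes at most $D+11n+1\le T$ rounds and attains the upper bound.

Thus $\mathrm{OPT}=419n+\alpha$. A $(1-\delta)$-approximation determines $\alpha$ up to an error of $420\delta n\le1680\delta\alpha$.

**Rescaling.** Number the arms $1,\dots,k$, let $\hat r_i$ be the margins above, and put $\theta=T^{-3}$. Multiply all curves by $\theta$ and set
$$\mu_i=\tfrac12+\tfrac i{2k},\qquad c_i=\tfrac12+iZ\theta^2,\qquad\sigma(\mu_i,\theta z)=c_i+\theta^2\hat r_i(z)\quad(z=0,\dots,Q).$$
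Set $\sigma=\frac12$ on $[0,\frac12]^2\cup[\frac12,1]^2$. Interpolate bilinearly on $[\frac12,1]\times[0,\frac12]$, and extend by $\sigma(a',a)=1-\sigma(a,a')$. The link is monotone because each $\hat r_i$ is nonincreasing and lies in $[0,Z]$. Every slope is at most $1$ by the choice of $\theta$, and all utilities are multiplied by $\theta^2$. ∎

### A.2 Proof of Theorem 3.2

Put
$$n=\lceil6L^2/\epsilon\rceil,\quad\eta=\frac1{4n^2},\quad\beta=\frac{1+\eta}{1-\eta},\quad P=\eta^{-3},\quad K=\lceil\ln(T/\eta)\rceil,\quad\Lambda=\{0,\tfrac1n,\dots,1\}.$$
We will use $\beta/(1-\eta)\le1+n^{-2}$ and $2e^{-1/\eta}\le\eta^2$.

**The hierarchy.** For an *offset* $o\in[n]$, let $B_0=1$ and $B_m=P^{o+(m-1)n}$ for $m\ge1$. Let $h$ be least with $B_h\ge T$. For a *shift* $s\in\{0,\dots,B_{h-1}-1\}$ and $m<h$, put
$$\langle t\rangle_m=B_m\lfloor(t+s)/B_m\rfloor.$$
An *$m$-block* is a maximal set of rounds with the same $\langle t\rangle_m$. The only $h$-block is $[T]$. The blocks form a tree in which each node has at most $P^n+1$ children.

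Let $\tau_i=1/(1-\gamma_i)\in[1,\infty]$. The *height* of arm $i$ is the largest $m<h$ such that $m=0$ or $B_m\le\eta\tau_i$. Its *cells* are the $m$-blocks, and its *frames* are the $(m+1)$-blocks.

If $m<h-1$, we say that round $t$ is *closed* to $i$ when
$$B_{m+1}<\tau_i/\eta^2\qquad\text{or}\qquad(t+s)\bmod B_{m+1}\ge(1-\eta)B_{m+1}.\tag{2}$$
The closed rounds form a union of cells.

For a frame $H$ of $i$, let $x_{i,H}(t)$ be the part of $x_i(t)$ due to pulls in $H$. Its coarse version is
$$y_{i,H}(t)=\sum_{t'\in H,\ t'<t,\ b_{t'}=i}\gamma_i^{\langle t\rangle_m-\langle t'\rangle_m}.$$
The two agree if $m=0$. Otherwise the exponents differ by less than $B_m$, and $\gamma_i^{B_m}\ge1-\eta$. Hence
$$(1-\eta)\,x_{i,H}(t)\le y_{i,H}(t)\le x_{i,H}(t)/(1-\eta).\tag{3}$$

**Plans.** A *plan* is a strategy $\mathbf b$ together with declared levels $\lambda\in\Lambda^T$ such that:

- **(P1)** No arm is pulled in a round closed to it.
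- **(P2)** $\lambda_t\ge f_i(\beta y_{i,H}(t)+\eta)$ for every arm $i$, every frame $H$ of $i$, and every $t$ in $H$ or the next $K$ frames.

Its *value* is $\sum_{t:b_t\neq\emptyset}(r_{b_t}(\lambda_t)-\eta)$. Cancelling a pull preserves (P1) and (P2), and loses at most $1$ in value. Note that (P2) implies $\lambda_t\ge f_i(\eta)$ for all $i$ and $t$.

**Lemma A.1.** *For every strategy $\mathbf b'$, some offset and shift admit a plan with at most $|\mathbf b'|$ pulls and value at least $u(\mathbf b')-(\epsilon-\eta)|\mathbf b'|$.*

*Proof.* Choose the offset and then the shift uniformly. The first condition in (2) puts $B_{m+1}$ in the interval $(\eta\tau_i,\tau_i/\eta^2)$, which contains at most one power of $P$. For each arm it therefore holds for at most one offset. The second condition has probability $\eta$. Fix a choice for which at most $(1/n+\eta)|\mathbf b'|$ pulls are in closed rounds.

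Cancel every $n$th pull of each arm, and then all pulls in closed rounds. Let $x$ and $x^-$ be the stock of an arm in some round before and after these cancellations. Split its earlier pulls into consecutive groups of $n$. The cancelled last pull of each complete group is its heaviest, and the incomplete group weighs less than $n$. So $x^-\le x-(x-n)^+/n$, and
$$(1+n^{-2})\,x^-\le x^-+x/n^2\le x+1/n.$$
By (3), the argument of $f_i$ in (P2) is at most $x+2/n$.

Let $\lambda_t$ be $\max_if_i(x_i(t)+2/n)$ rounded up to $\Lambda$, using the stocks of $\mathbf b'$. This gives a plan with $\lambda_t\le M_t+(2L+1)/n$. Each remaining pull loses at most $3L^2/n+\eta$. The total loss is at most $((3L^2+2)/n+2\eta)|\mathbf b'|\le(\epsilon-\eta)|\mathbf b'|$. ∎

Condition (P2) bounds each frame separately, whereas the true stock adds up all frames. The next lemma repairs this.

**Lemma A.2.** *Every plan can be turned into a strategy whose utility is at least the plan's value.*

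*Proof.* For each arm $i$ and frame $H$, let $\rho=x_i(\min H)$ be the stock under the plan. Cancel the first $\lfloor\rho/\eta\rfloor$ pulls of $i$ in $H$, or all of them if there are fewer.

An arm of height $h-1$ has a single frame and loses nothing. Consider an arm of height $m<h-1$ that is pulled. By (P1), each of its pulls precedes the start of the $a$th later frame by at least $a\eta B_{m+1}\ge a\tau_i/\eta$ rounds. That pull contributes at most $\sum_{a\ge1}e^{-a/\eta}\le\eta^2$ to the sum of the numbers $\rho$. So at most $\eta|\mathbf b|$ pulls are cancelled, and the charge $\eta$ per pull in the value pays for them.

It remains to show that the new level is at most $\lambda_t$. Fix $i$ and $t$. If no pull of $i$ before $t$ survives, its new stock is $0$ and we are done. Otherwise let $H$ be the frame of the last such pull.

The plan has more than $\rho/\eta$ pulls of $i$ in $H$ before $t$. Each contributes at least $\gamma_i^{t-\min H}$ to $x_{i,H}(t)$. All earlier frames together contribute $\rho\gamma_i^{t-\min H}$ to $x_i(t)$. The new stock is therefore at most
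$$(1+\eta)x_{i,H}(t)\le\beta y_{i,H}(t).$$
If $t$ lies in $H$ or the next $K$ frames, (P2) applies. If $t$ is later, the new stock is at most $Te^{-K}\le\eta$, and $f_i(\eta)\le\lambda_t$. ∎

**Counters.** Fix declared levels. The *floor* of a block $V$ is $\min_{t\in V}\lambda_t$. The *type* of a round $t$ in $V$ is $(\lambda_t,\nu)$, where $\nu$ is the least declared level after $t$ in $V$, or $\infty$ if $t$ is last. The type of $t$ in the parent of $V$ is determined by its type in $V$ and the floors of the later siblings.

For each $m<h$, place the arms of height $m$ at the leaves of a balanced binary tree. The *groups* of height $m$ are the nodes of this tree, viewed as sets of arms, and one further group $A_m$ containing all arms of height at least $m$.

A *counter* consists of an $m$-block, a type, and a group of height $m$. It counts the pulls of that group in rounds of that type in that block.

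**Lemma A.3.** *Let $H$ be a frame of arm $i$.*

1. *Condition (P2) for $t\in H$ depends only on the floors of the cells of $H$ and the leaf counters of $i$ in those cells.*
2. *These counters determine dates $e(z)$, for $z\in\Lambda$, such that (P2) for $t>\max H$ is equivalent to the following embargo: $\lambda_t>z$ whenever $\max H<t\le e(z)$. Each $e(z)$ is the last round of a cell.*

*Proof.* For $t$ in a cell $V\subseteq H$, the quantity $y_{i,H}(t)$ is a number $Y$, determined by the counters of earlier cells, plus the number of pulls of $i$ in $V$ before $t$.

For $z\in\Lambda$ at least the floor of $V$, let $n_z$ count the pulls of $i$ in $V$ whose type has $\nu\le z$. These are exactly its pulls in $V$ before the last round with $\lambda_t\le z$. Condition (P2) at that round gives
$$f_i(\beta(Y+n_z)+\eta)\le z.$$
Conversely, this inequality for $z=\lambda_t$ implies (P2) at $t$. This proves the first part.

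After $H$, the function $y_{i,H}$ is nonincreasing and constant on cells. Take $e(z)$ to be the last round in the next $K$ frames with $f_i(\beta y_{i,H}(t)+\eta)>z$, or $\max H$ if there is none. ∎

**Sketches.** A pull belongs to at most $d=h+\lceil\log_2k\rceil+1$ counters. Put $\xi=\eta/d$. Let $\Gamma$ consist of $0$ and the integers $\lceil(1+\xi)^j\rceil\le T$, for $j\ge0$.

A *sketch* consists of declared levels and a *quota* in $\Gamma$ for each counter, subject to the following rules.

- **(Q1)** In the block $\{t\}$, the quota of $A_0$ is at most $1$ for type $(\lambda_t,\infty)$, and $0$ for other types.
- **(Q2)** For each block and type, the quota of an inner tree node is at least the sum of its children's quotas.
- **(Q3)** For each $m$-block and type, the *surplus* is nonnegative. This is the quota of $A_m$ minus that of the tree's root, where the latter is $0$ if the tree is empty.
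- **(Q4)** For $m+1<h$, the quota of $A_{m+1}$ in a block and type is at most the total surplus of the pairs (child block, type) that induce this type.

Every sketch can be *filled*, meaning that some strategy has leaf counters equal to their quotas. To see this, assign rounds to arms in order of increasing height. By induction, each $m$-block still has at least as many free rounds of each type as the quota of $A_m$. By (Q2) and (Q3), these suffice for the arms of height $m$ and leave at least the surplus. Rule (Q4) continues the induction.

Call a sketch *feasible* if filling it gives a plan. By Lemma A.3, neither feasibility nor value depends on the filling.

**Lemma A.4.** *For every plan $(\mathbf b,\lambda)$, some feasible sketch has value smaller by at most $\eta|\mathbf b|$.*

*Proof.* Process the counters by increasing height. Within a height, process $A_m$ first and then the tree from the root down. At each counter, round its current count down to $\Gamma$, take the result as its quota, and cancel the excess pulls. Each step cancels at most a $\xi$ fraction of its count, so at most $\xi d|\mathbf b|=\eta|\mathbf b|$ pulls are cancelled.

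Each count equals its quota just after it is processed, and counts only decrease. This gives (Q1)–(Q3). It also shows that each surplus is at least the remaining number of pulls of higher arms in that block and type, which gives (Q4). Finally, each pull's leaf counter is the last of its counters to be processed. The final leaf counts therefore equal their quotas, so the sketch is feasible. ∎

**Lemma A.5.** *For a fixed offset and shift, a feasible sketch of maximum value can be found with $kT(\log kT)^{O_n(1)}$ operations.*

*Proof.* Let $\mathcal E_t$ contain $t$ and, for each $m<h$, all ends of $m$-blocks in $[t,t+KB_{m+1}]$. Then $|\mathcal E_t|=O_n(\log^2T)$ and $|\Gamma|=O_n(\log^2kT)$.

An *embargo vector at $t$* is a map $\Lambda\to\mathcal E_t$. A frame ending at $t$ produces such a vector by Lemma A.3. Embargoes combine by pointwise maximum. If $e\in\mathcal E_{t'}$ and $t'\le t$, then $\max(e,t)\in\mathcal E_t$, so carrying a vector forward requires no rounding.

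The *signature* of an $m$-block $V$ lists:

- its floor;
- its quotas for $A_m$, if $m<h$;
- an incoming embargo vector at $\min V-1$;
- an outgoing embargo vector at $\max V$.

The outgoing vector must be the maximum of $\max V$, the incoming vector, and the vectors of all frames contained in $V$.

For each block and signature, we store the best value that arms of height below $m$ can collect in $V$. The maximum is over levels and quotas inside $V$. These must respect the incoming embargo, (Q1)–(Q4), and conditions (P1) and (P2) for those arms and their frames inside $V$. For a single round this is immediate.

For an $(m+1)$-block, enumerate its children's signatures, requiring each outgoing vector to equal the next incoming one. For each arm of height $m$, enumerate its leaf quotas in these children. Check (P1) and Lemma A.3(1), and compute the arm's value and embargo vector.

Merge these options up the binary tree of arms using (Q2). At each node, keep the best value for each combination of quotas and embargo vector. At the root, apply (Q3) and (Q4) and add the children's values. By Lemma A.3, all interactions between children and arms pass through the recorded data, so this recursion is exact.

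Each enumeration ranges over $O_n(1)$ entries with $O_n(\log^2kT)$ possible values each. A block therefore costs $k(\log kT)^{O_n(1)}$ operations, and there are at most $(h+1)T$ blocks. The answer is the best entry for $[T]$ with incoming vector $0$. ∎

*Proof of Theorem 3.2.* Apply Lemma A.5 to each of the at most $nT$ choices of offset and shift. Fill the best sketch and apply Lemma A.2. By Lemmas A.1 and A.4, the result earns at least $u(\mathbf b')-\epsilon|\mathbf b'|$ for every $\mathbf b'$. The number of operations is $kT^2(\log kT)^{O_n(1)}\le C(\epsilon,L)(kT)^3$. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Theorem 4.1

For every $\epsilon'>0$, it is NP-hard to approximate the independence number $\alpha$ of a graph on $[n]$ within a factor $n^{1-\epsilon'}$ [12].

**The instance.** Put $G=4n$ and $T=G^n$. For $0\le v\le n$, let
$$t_v=G^v,\qquad\ell_v=\frac12-\frac{t_v}{4T}.$$
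Let $\sigma(a,a')$ be the median of $a$, $1-a'$ and $\frac12$. Arm $v\in[n]$ has $\gamma_v=\frac12$, $\mu_v=1-\ell_v$ and $c_v=1-\ell_{v-1}$.

All levels will lie in $\{\ell_0,\dots,\ell_n\}$. At levels at most $\ell_v$, the margin of $v$ is $\omega t_v$, where $\omega=(1-1/G)/(4T)$. At the other levels it is at most $0$.

For $w\ge v$, put $d_v(w)=t_w$ if $w=v$ or $vw$ is an edge, and $d_v(w)=t_{w-1}$ otherwise. This is nondecreasing in $w$. Let $f_v(x)=\ell_w$ for the largest $w\ge v$ with $x<2^{1-d_v(w)}$. If there is no such $w$, let $f_v(x)=\ell_{v-1}$. These curves are nondecreasing, and their breakpoints have exponents of polynomial length.

If $v$ was last pulled $s$ rounds ago, its stock lies in $[2^{-s},2^{1-s})$. So a pull of $w$ earns $\omega t_w$ exactly when every earlier pull of each $v\le w$ is at least $d_v(w)$ rounds back. Otherwise it earns at most $0$.

**Upper bound.** Give each profitable pull of $v$ at round $t$ the real interval $[t-t_v,\,t-t_v/2)\subseteq[-T,T]$. Intervals of the same arm are disjoint. Suppose intervals of arms $v<w$ meet. Since $t_v\le t_w/2$, the pull of $v$ precedes that of $w$, and by fewer than $t_w$ rounds. So $vw$ is not an edge. Each point therefore lies in at most $\alpha$ intervals, and $\mathrm{OPT}\le4\omega T\alpha$.

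**Lower bound.** Take a maximum independent set. For each of its vertices $v$, pull $v$ at the rounds $a+n+1-v$. Here $a$ ranges over the multiples of $t_v$ in $[0,T)$ whose base-$G$ digits are all at most $G-3$. Different arms use different residues modulo $G$. Arm $v$ is pulled $(G-2)^{n-v}\ge T/(2t_v)$ times, at distances at least $t_v$.

Let $v<w$, and suppose a pull of $v$ with index $a$ precedes a pull of $w$ with index $a'$. Then $a'>a$. Since $t_w$ divides $a'$, the digit condition gives $a'-a>2t_{w-1}$. The pulls are thus at least $2t_{w-1}-n\ge t_{w-1}=d_v(w)$ rounds apart. Every pull is profitable, so $\mathrm{OPT}\ge\omega T\alpha/2$.

Hence $\mathrm{OPT}$ determines $\alpha$ within a factor $8$. Since $\log_2T=n\log_2(4n)$, we have $8(\log_2T)^{1-\epsilon}\le n^{1-\epsilon/2}$ for large $n$. ∎

### B.2 Proof of Theorem 4.2

We first assume exact arithmetic. A *size* is an integer power of two in $[1,T]$. A *period* $F$ is a size or $\infty$. Put $\bar F=\min(F,T)$ and $\rho_i=\gamma_i^{3F}$, with $\rho_i=0$ if $F=\infty$.

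A *base* is a number $\zeta\ge M_1$ that equals $M_1=\max_if_i(0)$ or some $f_i(X\rho_i)$, where $X$ is a size. There are $O(k\log^2T)$ pairs $(F,\zeta)$. Given such a pair, call $(i,X)$ *admissible* if
$$\rho_i\le\tfrac12\qquad\text{and}\qquad f_i(X\rho_i)\le\zeta.$$

Fix an optimal strategy with positive margins. The *size of a pull* of $i$ at round $t$ is the largest power of two that is at most $x_i(t)+1$.

**Lemma B.1.** *There are $F$, $\zeta$, an interval $I$ of at most $\bar F$ rounds, and a set $S$ of the optimal strategy's pulls in $I$ with the following properties.*

1. *The total margin of $S$ is at least $\frac{\bar F}{2T}\cdot\frac{\mathrm{OPT}}{\log_2T+2}$.*
2. *$M_t\ge\zeta$ throughout $I$.*
3. *If $S$ contains a pull of arm $i$ and size $X$, then $(i,X)$ is admissible and $x_i(t)\ge X\rho_i$ throughout $I$. Moreover, $S$ contains at most $4X$ such pulls.*

*Proof.* Let $\kappa_i$ be the least integer $s\ge1$ with $\gamma_i^s\le\frac12$, or $\infty$ if there is none. The *lag* of a pull is the distance back to the latest pull of the same arm and size that is at least $\kappa_i$ rounds earlier. It is $\infty$ if there is no such pull.

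Round finite lags down to powers of two, and choose the class $F$ with the largest total margin. Cut time into at most $2T/\bar F$ intervals of at most $\bar F$ rounds. Let $I$ be the best interval for this class, and let $S$ be the class's pulls in $I$. This gives the first property.

Suppose $F$ is finite, and take a pull in $S$ of arm $i$ and size $X$. The pull that defines its lag precedes $I$ and is within $3F$ rounds of every round of $I$. So $x_i(t)\ge X\rho_i$ on $I$. Also $\kappa_i<2F$, which gives $\rho_i\le\frac12$. Both conclusions are trivial if $F=\infty$. Taking $\zeta$ to be the maximum of $M_1$ and these values $f_i(X\rho_i)$ gives the second property and admissibility.

Two pulls in $S$ of the same arm and size are fewer than $\kappa_i$ rounds apart, since otherwise the later one would have lag below $F$. Each therefore contributes more than $\frac12$ to the stock seen by the last of them. That stock is below $2X-1$, so there are at most $4X$ such pulls. ∎

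**Cycles.** A *cycle* is an active phase of at most $18\bar F$ rounds followed by a pause of at least $6F$ rounds. It is played only once if $F=\infty$. Suppose an arm with $\rho_i\le\frac12$ is pulled at most $q$ times per cycle. During an active phase, earlier cycles then contribute at most
$$q\sum_{a\ge1}\rho_i^{2a}\le q\rho_i\tag{4}$$
to its stock.

We will assign each pull a positive *worth*, which is a lower bound on its margin in every repetition. Call a pull of $S$ *large* if its size is at least $8$, and *small* otherwise.

**Lemma B.2 (Sweeps).** *Given $F$ and $\zeta$, one can efficiently find a cycle whose worth is at least $\frac1{32}$ of the total margin of the large pulls.*

*Proof.* For each admissible $(i,X)$ with $X\ge8$, offer $X/8$ pulls of $i$. Give them the level $z=\max(\zeta,f_i(X/2))$ and the worth $r_i(z)$. Among offers of positive worth, take the best $\bar F$, or all if there are fewer. Play them in increasing order of $z$. Identical offers are handled as one batch.

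Consider a chosen pull with level $z$, and any arm $i$. An unused arm has curve value $f_i(0)\le\zeta$. Otherwise let $X^*$ be the largest size of $i$ used in the cycle. The arm is pulled fewer than $X^*/4$ times per cycle, so earlier cycles contribute at most $X^*\rho_i/4$ by (4).

If $i$ has already been pulled in this cycle, let $X$ be its largest size so far. Those pulls contribute less than $X/4$, and $f_i(X/2)\le z$ by the ordering. The stock is thus at most $\max(X^*\rho_i,X/2)$, where the second term is absent if $i$ has not yet been pulled. By admissibility, the curve value is at most $z$. So each pull earns its worth.

A large pull of $S$ sees a level at least $\max(\zeta,f_i(X-1))$. Its margin is therefore at most the worth of the corresponding offer. If $S$ has $q\le4X$ pulls of kind $(i,X)$, take $\lceil q/32\rceil\le X/8$ such offers. This uses at most $\bar F$ offers in total and achieves the bound. ∎

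**Lemma B.3 (Climbs).** *Given $F$ and $\zeta$, one can efficiently find a cycle whose worth is an $\Omega(1/\log k)$ fraction of the total margin of the small pulls.*

*Proof.* Each arm has at most $4(1+2+4)=28$ small pulls. Let $S'$ contain the best small pull of each arm that has one. We use only arms for which $(i,1)$ is admissible, which includes all arms of $S'$.

*Jobs.* A *step* is $\Delta=\lceil\bar F/k\rceil$ rounds. Put $N=\lfloor3\bar F/\Delta\rfloor\le3k$, and define the *tail* of arm $i$ by
$$h_i(s)=f_i\big(\gamma_i^{s\Delta}(1+\rho_i)\big),\qquad s\ge1.$$
Let $\mathcal Z$ contain $\zeta$ and all values $h_i(s)\ge\zeta$ with $s\le2N$.

A *job* is a pair $(i,w)$, where the weight $w$ is some positive $r_i(z)$, with $z\in\mathcal Z$, rounded down to a power of two. Its *threshold* is the largest $z\in\mathcal Z$ with $r_i(z)\ge w$. There are polynomially many jobs.

Place the pulls of $S'$ in order on steps $s_p$, starting at step $1$ and rounding each gap up to a multiple of $\Delta$. Since $|S'|\le\min(k,\bar F)$, we have $|S'|\Delta\le2\bar F$, so all steps lie in $[N]$.

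Write $h_q$ for the tail of the arm of pull $q$. For $p\in S'$, let $z_p$ be the maximum of $\zeta$ and all $h_q(s_p-s_q)$ with $q$ before $p$. By Lemma B.1, $z_p$ is at most the level that $p$ saw originally. Associate with $p$ the job obtained from its arm and $z_p$. Its weight is at least half the margin of $p$, and its threshold $\ell_p$ satisfies
$$h_q(s_p-s_q)\le\ell_p\qquad\text{for all }q\text{ before }p.\tag{5}$$

*Climbs.* Let $D$ be a power of two in $[1,N]$ or $\infty$. Put $\bar D=\min(D,N)$ and $J=\lceil N/\bar D\rceil$. A *$D$-climb* places jobs on distinct steps of $[\bar D]$ so that:

- (a) thresholds strictly increase;
- (b) each job's tail, at the step of the next job, is at most the next job's threshold;
- (c) if $D<\infty$, each job's tail after $2D$ steps is at most the first job's threshold.

*Good climbs exist.* For $p\in S'$, let $D_p$ be the number of steps to the next pull with threshold at most $\ell_p$, or $\infty$ if there is none. Round finite values down to powers of two and take the heaviest class $D$. It holds at least a $1/(\log_2N+2)$ fraction of the weight.

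Cut $[N]$ into $J$ intervals of at most $\bar D$ steps. The pulls of class $D$ in one interval satisfy (a) by the definition of $D_p$, and (b) by (5). For (c), let $p$ be the first of them and let $q$ be the pull that defines $D_p$. Then $q$ comes after the interval and is within $2D$ steps of each of these pulls $p'$. So (5) gives $h_{p'}(2D)\le\ell_q\le\ell_p$. Hence $J$ climbs cover the whole class.

*Good climbs can be found.* By (a), a climb never repeats a job. For any nonnegative weights, a heaviest climb can therefore be found by dynamic programming over its first job, last job and last step. Choose $J$ climbs greedily, each maximizing the weight of newly covered jobs. Greedy maximum coverage obtains at least a $1-1/e$ fraction of the weight covered by any $J$ climbs [13]. We do this for every $D$.

*Climbs can be played.* Order the chosen climbs by increasing first threshold, and allot $3\bar D$ steps to each. This uses at most $6N$ steps, hence at most $18\bar F$ rounds. For each arm, keep only one occurrence of its heaviest covered job. Distinct jobs of one arm have distinct powers of two as weights, so this keeps at least half the covered weight.

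Each arm is now pulled at most once per cycle. By (4), its curve value is at most $\zeta$ before its pull, and at most $h_i(s)$ at $s$ steps after it. Consider a kept job. Tails from its own climb are at most its threshold by (a) and (b). Tails from earlier climbs are at most its threshold by (c) and the ordering. The job therefore earns at least its weight, which we take as its worth. ∎

*Proof of Theorem 4.2.* Apply Lemmas B.2 and B.3 to every pair $(F,\zeta)$. For the pair of Lemma B.1, one of the two cycles has worth
$$W=\Omega\!\left(\frac{\bar F}{T}\cdot\frac{\mathrm{OPT}}{\log T\log k}\right).$$
If $24\bar F\le T$, repeat the cycle $\lfloor T/(24\bar F)\rfloor$ times. Otherwise cut its active phase into $18$ windows of at most $T$ rounds, and play the window of greatest worth. By Observation 2.1, both cases guarantee a computable value $V=\Omega(WT/\bar F)$. Return the candidate with the largest $V$.

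It remains to remove exact arithmetic, since powers of $\gamma_i$ may have exponentially many bits. Replace $\rho_i$ by a floating-point number $\tilde\rho_i\in[\rho_i^2,\rho_i]$. Replace the argument of $f_i$ in $h_i(s)$ by a floating-point number in
$$\big[\gamma_i^{2s\Delta}(1+\tilde\rho_i),\ \gamma_i^{s\Delta}(1+\tilde\rho_i)\big],$$
taking running minima to keep it nonincreasing in $s$. Each of these intervals either is $\{0\}$ or $\{1\}$ for the arms we use, or has endpoints with ratio at least $1/\gamma_i$. Repeated squaring with polynomial precision therefore finds such numbers.

The lower bounds on the optimal strategy's stocks remain valid because we rounded down. The upper bounds on our own stocks hold once every gap in our strategy is doubled, which has the effect of replacing $\gamma_i$ by $\gamma_i^2$. This doubles the cycle length and costs only a constant factor. ∎
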